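\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[paper=a4paper,margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\vt}{\vartheta}

\title{\bf An elementary proof of bootstrap consistency for simultaneous
inference under linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Linear mixed models are a standard tool for predicting many cluster-level
parameters at once. Reluga, Lombard\'ia and Sperlich built simultaneous
prediction intervals for such parameters from a max-type statistic. Their main
result states that the parametric bootstrap estimates the distribution of this
statistic consistently, and their argument relies on a higher-order expansion
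and on extreme value theory. We give a short, self-contained proof which needs
neither. The statistic is close to the largest modulus of independent standard
normal variables, and the Cauchy--Schwarz inequality carries this fact over
from the true model to the bootstrap. Only a part of the original assumptions
is used. The same proof validates intervals for any subset of clusters, even
one selected from the data.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear mixed models (LMMs) describe clustered data by common fixed effects and
cluster-specific random effects. In small area estimation the targets are
linear combinations of the two, called mixed parameters. Their predictions are
published side by side and invite comparison, which calls for intervals with a
guaranteed joint coverage. \citet{RLS}, henceforth RLS, proposed simultaneous
prediction intervals (SPIs) whose critical value is a bootstrap quantile of the
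largest studentised prediction error. The method rests on their Proposition~1,
which asserts that the bootstrap is consistent in Kolmogorov distance as the
number $D$ of clusters grows. The aim of this note is to prove that proposition
by elementary means.

The argument of RLS starts from Theorem~3.1 of \citet{CLL}, henceforth CLL, a
higher-order result for a single prediction error and its bootstrap version. It
then writes the distribution function of the maximum as a product of $2D$
marginal ones, replaces these by normal ones, and concludes with the Gumbel
limit and P\'olya's theorem. Besides the work contained in the theorem of CLL,
this route needs two further justifications. The product formula is not exact,
because all predictors share the same parameter estimates and each error enters
with both signs. Moreover, an additive error of order $1/D$ per factor need not
vanish in a product of $2D$ factors. The same scheme is used by \citet{RLSg}
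for generalised LMMs, and by \citet{RS}, who call it heuristic, for a
semiparametric bootstrap. An earlier arXiv version of RLS appealed instead to
the Gaussian approximation theorem of \citet{CCK13}, again together with CLL.

The closest recent result is Theorem~1 of \citet{WHTW} for factor analytic
models. It allows multidimensional and overlapping targets, which we do not
consider. On the other hand, it does not contain the proposition of RLS. All
its units share one covariance matrix, the fixed effects are estimated without
the variance parameters, and the convergence rate of the bootstrap estimator is
among its assumptions.

Our proof has three steps. First, at the data-generating parameter the
standardised prediction errors are exactly independent and standard normal.
Second, under the true model, estimation moves all of them by
$O_P(\sqrt{\log D/D})$. Third, an event which is rare under the true model is
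rare under the nearby models from which the bootstrap samples. Thus we use no
expansion and no limit law, and we never analyse the bootstrap estimators.

Each of these devices is known, and our contribution is their combination. The
normal pivot is also the starting point of CLL. Replacing extreme value theory
by a coupling and a bound on the density of a Gaussian maximum is an idea of
\citet{CCK14}; for independent variables the bound takes two lines. Studying
the parametric bootstrap on root-$n$ neighbourhoods follows \citet{Beran}, see
also \citet{GR}. The third step is the usual second-moment proof of Le~Cam's
contiguity \citep[for this notion, see][Chapter~6]{vdV}.

Section~\ref{sec:LMM} sets out the model, Section~\ref{sec:SPI} states the
results, and Section~\ref{sec:concl} concludes. The regularity conditions and
all proofs are in Appendix~\ref{sec:app}.

\section{Prediction under a linear mixed model}\label{sec:LMM}

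For $d\in[D]=\{1,\dots,D\}$, let
\[
y_d=X_d\beta+Z_du_d+e_d,\qquad
u_d\sim N_{q_d}\{0,G_d(\theta)\},\qquad e_d\sim N_{n_d}\{0,R_d(\theta)\},
\]
where all $u_d$ and $e_d$ are independent, the matrices $X_d$ and $Z_d$ are
known, and $\beta\in\mathbb R^{p+1}$ and $\theta\in\mathbb R^h$ are unknown.
The nested error regression model and the Fay--Herriot model are of this form.
Put $V_d=R_d+Z_dG_dZ_d^t$. We write $y,u,e,X$ for the stacked arrays and
$Z,G,R,V$ for the block diagonal matrices. The mixed parameters are
$\mu_d=k_d^t\beta+m_d^tu_d$, with known vectors $k_d$ and $m_d$.

The following quantities are functions of the variance parameter:
\begin{align*}
o_d&=V_d^{-1}Z_dG_dm_d, & g_{1d}&=m_d^t(G_d-G_dZ_d^tV_d^{-1}Z_dG_d)m_d,\\
b_d&=k_d-X_d^to_d, & \tilde\beta&=(X^tV^{-1}X)^{-1}X^tV^{-1}y .
\end{align*}
We denote a generic value of this parameter by $\vt$. An omitted argument
means the true value $\theta$, and a hat means evaluation at an estimator
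$\hat\theta=\hat\theta(y)$; in particular $\hat\beta=\tilde\beta(\hat\theta)$.
The empirical best linear unbiased predictor of $\mu_d$ is
\begin{equation}\label{eq:eblup}
\hat\mu_d=k_d^t\hat\beta+\hat o_d^t(y_d-X_d\hat\beta)
=\hat o_d^ty_d+\hat b_d^t\hat\beta .
\end{equation}

\section{Bootstrap-based SPI and its consistency}\label{sec:SPI}

The max-type statistic of RLS is
\[
S_0=\max_{d\in[D]}|S_{0d}|,\qquad
S_{0d}=\frac{\hat\mu_d-\mu_d}{\sqrt{\hat g_{1d}}}.
\]
The parametric bootstrap draws independent $u^*\sim N(0,\hat G)$ and
$e^*\sim N(0,\hat R)$, and sets $y^*=X\hat\beta+Zu^*+e^*$ and
$\mu_d^*=k_d^t\hat\beta+m_d^tu_d^*$. Refitting the model to $y^*$ gives the
analogues $S^*_{Bd}$ and $S_B^*$ of $S_{0d}$ and $S_0$. Let $P^*$ be the
bootstrap probability given $y$. For $\alpha\in(0,1)$, the SPI consists of the
intervals
\[
\mathcal I_d=\big[\hat\mu_d\pm c_{BS}\sqrt{\hat g_{1d}}\,\big],\qquad
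c_{BS}=\inf\{q:P^*(S_B^*\le q)\ge1-\alpha\}.
\]
Finally, let $H_D$ be the distribution function of the largest modulus of $D$
independent standard normal variables, so that $H_D(q)=\{2\Phi(q)-1\}^D$ for
$q\ge0$.

We work under conditions C.1--C.5 of Appendix~\ref{sec:RC}, where we also check
that they follow from the hypotheses of RLS.

\begin{proposition}\label{prop:main}
Under C.1--C.5, as $D\to\infty$,
\[
\sup_{q\in\mathbb R}|P(S_0\le q)-H_D(q)|\to0
\qquad\text{and}\qquad
\sup_{q\in\mathbb R}|P^*(S_B^*\le q)-H_D(q)|=o_P(1).
\]
In particular,
\[
\sup_{q\in\mathbb R}|P^*(S_B^*\le q)-P(S_0\le q)|=o_P(1).
\]
\end{proposition}

The last display is Proposition~1 of RLS. We also recover their Corollary~1 on
the joint coverage.

\begin{corollary}\label{cor:all}
Under C.1--C.5, $P(\mu_d\in\mathcal I_d\text{ for all }d\in[D])\to1-\alpha$.
\end{corollary}

For a non-empty set $J\subseteq[D]$, define $c_J$ and $\mathcal I_d^J$ like
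$c_{BS}$ and $\mathcal I_d$, with $\max_{d\in J}|S_{Bd}^*|$ in place of
$S_B^*$. Corollary~2 of RLS treats prespecified sets of growing size. In fact
$J$ may have any size and may depend on the data, as it does when one reports
the areas with the lowest predicted incomes.

\begin{corollary}\label{cor:sub}
Let $J=J(y)$ be a non-empty subset of $[D]$ which is held fixed during the
resampling. Under C.1--C.5,
$P(\mu_d\in\mathcal I_d^J\text{ for all }d\in J)\to1-\alpha$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The bootstrap SPI is valid because $S_0$ has nearly the same distribution $H_D$
throughout a $D^{-1/2}$-neighbourhood of the true parameter. By
Proposition~\ref{prop:main}, the critical value $H_D^{-1}(1-\alpha)$ of
\citet{Sidak} is asymptotically exact too, whereas Bonferroni's value
$\Phi^{-1}\{1-\alpha/(2D)\}$ has limiting coverage $e^{-\alpha}$. The advantage
of the bootstrap which RLS observed in simulations for small $D$ is therefore a
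higher-order effect. We have not studied such effects, nor tests of general
contrasts between clusters, for which the pivots are no longer independent.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Regularity conditions}\label{sec:RC}

We use the Euclidean norm for vectors and the spectral norm for matrices. There
is a constant $L>1$, independent of $d$ and $D$, such that the following hold.
\begin{enumerate}
\item[C.1] $n_d\le L$, $q_d\le L$ and $\|Z_d\|\le L$.
\item[C.2] The eigenvalues of $G_d$ and $R_d$ lie in $[1/L,L]$. If
$\|\vt-\theta\|\le1/L$, then
\[
\|G_d(\vt)-G_d\|+\|R_d(\vt)-R_d\|\le L\|\vt-\theta\| .
\]
\item[C.3] The smallest eigenvalue of $X^tX$ is at least $D/L$.
\item[C.4] $\|m_d\|\le L$, $\|b_d\|\le L$ and $g_{1d}\ge1/L$.
\item[C.5] $\hat\theta(y+Xr)=\hat\theta(y)$ for all $r\in\mathbb R^{p+1}$, and
$\|\hat\theta-\theta\|=O_P(D^{-1/2})$ under the true model.
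\end{enumerate}

RLS assume their conditions R.1--R.7 and Assumptions~1--4 of CLL, with bounds
understood uniformly over the clusters. These imply ours. Condition C.1 is part
of R.1 and R.3, and C.5 is R.7(i) and (iii). Condition C.3 is part of
Assumption~2, since $\sum_dn_d\ge D$. Assumption~3 gives the eigenvalue bounds
in C.2. It also writes $G(\vt)=A\Lambda(\vt)A^t$, where $AA^t=G$ and $\Lambda$
is diagonal with bounded derivatives, and likewise for $R$; this gives the rest
of C.2. Assumption~1, applied to the target $\mu_d$, bounds $\|k_d\|$,
$\|X_d^to_d\|$ and $m_d^tG_dm_d$ from above and $g_{1d}$ from below, which
gives C.4. The remaining hypotheses, including the moment conditions of
Assumption~4, are not used. The dimensions $p$ and $h$ may depend on $D$.

Assumption~3 also requires $\hat G$ and $\hat R$ to be positive definite. We
can do without this by setting $S_{0d}=\infty$ when it fails, and likewise in a
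bootstrap sample. By C.2 and C.5 it fails with probability tending to zero, and
on that event $P^*$ and the intervals may be defined arbitrarily.

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:proof}

By C.5, adding $r$ to $\beta$ leaves $\hat\theta$ unchanged and adds $r$ to
$\hat\beta$. Hence $S_{0d}$ is a function of $(u,e)$ which does not involve
$\beta$, and $S_{Bd}^*$ is the same function of $(u^*,e^*)$. We may thus take
$\beta=0$, so that $y=Zu+e$. Let $P_\vt$ be the centred normal law of $(u,e)$
with covariance matrix $\Sigma(\vt)=\mathrm{diag}\{G(\vt),R(\vt)\}$, and put
$F_\vt(q)=P_\vt(S_0\le q)$. Then $P=P_\theta$, and the two distribution
functions in the proposition are $F_\theta$ and $F_{\hat\theta}$. Since
$\sqrt D\,\|\hat\theta-\theta\|=O_P(1)$, it suffices to show for every fixed
$K$ that
\begin{equation}\label{eq:goal}
\sup_{\vt\in\mathcal N}\,\sup_{q\in\mathbb R}|F_\vt(q)-H_D(q)|\to0,
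\qquad\text{where }\ \mathcal N=\{\vt:\|\vt-\theta\|\le K/\sqrt D\}.
\end{equation}
From now on $D$ is large.

\paragraph{Step 1: an exact pivot.} Define
\[
\xi_d(\vt)=\frac{o_d(\vt)^ty_d-m_d^tu_d}{\sqrt{g_{1d}(\vt)}},\qquad
M_\vt=\max_{d\in[D]}|\xi_d(\vt)|.
\]
The numerator depends on cluster $d$ only. Under $P_\vt$ it is centred normal
with variance $o_d^tV_do_d-2o_d^tZ_dG_dm_d+m_d^tG_dm_d=g_{1d}$, all terms being
evaluated at $\vt$. So $M_\vt$ has distribution function $H_D$ under $P_\vt$.

We need a bound on its density. Let $\phi=\Phi'$. For $q\ge0$ the function
$1-\Phi(q)-\phi(q)/(1+q)$ is non-negative, as it vanishes at infinity and has
derivative $-q\phi(q)/(1+q)^2$. With $s=2\{1-\Phi(q)\}$ this gives
\[
H_D'(q)=2D\phi(q)(1-s)^{D-1}\le(1+q)\,Ds(1-s)^{D-1}\le1+q ,
\]
because $Ds(1-s)^{D-1}$ is a binomial probability. For $q>\sqrt{2\log D}$ we
have $H_D'(q)\le2D\phi(q)<1$. Therefore
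\begin{equation}\label{eq:dens}
H_D'\le1+\sqrt{2\log D}.
\end{equation}

\paragraph{Step 2: the effect of estimation.} We show that, under the true law
$P$,
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{\vt\in\mathcal N}\,\max_{d\in[D]}|S_{0d}-\xi_d(\vt)|
=O_P\big(\sqrt{\log D/D}\big).
\end{equation}
By \eqref{eq:eblup} and $\hat b_d=b_d-X_d^t(\hat o_d-o_d)$,
\begin{equation}\label{eq:split}
S_{0d}-\xi_d(\vt)=\{\xi_d(\hat\theta)-\xi_d(\vt)\}
+\hat g_{1d}^{-1/2}\{b_d^t\hat\beta-(\hat o_d-o_d)^tX_d\hat\beta\}.
\end{equation}
Let the columns of $Q$ be an orthonormal basis of the column space of $X$, and
put $\Pi=Q(Q^tV^{-1}Q)^{-1}Q^tV^{-1}$, so that $X\tilde\beta(\vt)=\Pi(\vt)y$.
We use two facts.
\begin{enumerate}
\item[(a)] On a fixed ball around $\theta$, the functions $o_d$,
$g_{1d}^{-1/2}$ and $\Pi$ are bounded and differ from their values at $\theta$
by $O(\|\vt-\theta\|)$, uniformly in $d$ and $D$. Indeed, $G$ and $R$ have this
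property by C.2, and $Z$, $m_d$ and $Q$ are bounded. The property passes to
sums and products. By $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ it passes, on a smaller
ball, to the inverses of $V$ and $Q^tV^{-1}Q$, whose eigenvalues at $\theta$
are at least $1/L$ and $1/\|V\|$ respectively. It passes to $g_{1d}^{-1/2}$
because $g_{1d}\ge1/L$.
\item[(b)] The largest modulus of $O(D)$ centred normal variables with
variances at most $\sigma^2$ is $O_P(\sigma\sqrt{\log D})$, whatever their
dependence. This is the union bound.
\end{enumerate}
By (a) and C.5, the first term of \eqref{eq:split} is at most
$O_P(D^{-1/2})\max_d(\|y_d\|+\|u_d\|)$ in modulus, uniformly in $d$ and
$\vt\in\mathcal N$. By (b) and C.1, this is of the required order.

For the second term, $\|y\|=O_P(\sqrt D)$ and (a) give
\[
\|X(\hat\beta-\tilde\beta)\|\le\|\hat\Pi-\Pi\|\,\|y\|=O_P(1),
\]
and so $\|\hat\beta-\tilde\beta\|=O_P(D^{-1/2})$ by C.3. The vectors
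$X\tilde\beta$ and $\tilde\beta$ are centred normal. Their covariance matrices
$\Pi V\Pi^t$ and $(X^tV^{-1}X)^{-1}$ have norms $O(1)$ and $O(1/D)$. Writing
$\hat\beta=\tilde\beta+(\hat\beta-\tilde\beta)$ and using (b) and
$\|b_d\|\le L$, we get
\[
\max_d\|X_d\hat\beta\|=O_P\big(\sqrt{\log D}\big),\qquad
\max_d|b_d^t\hat\beta|=O_P\big(\sqrt{\log D/D}\big).
\]
By (a), $\max_d\|\hat o_d-o_d\|=O_P(D^{-1/2})$ and
$\max_d\hat g_{1d}^{-1/2}=O_P(1)$. This proves \eqref{eq:Delta}.

\paragraph{Step 3: a change of measure.} Let $\vt\in\mathcal N$, and let
$1+\delta_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma(\vt)\Sigma^{-1/2}$. By
C.1 and C.2 there are at most $2LD$ of them, and $|\delta_i|\le L^2K/\sqrt D$.
In suitable linear coordinates, $P$ is a product of $N(0,1)$ laws and $P_\vt$
is the product of the $N(0,1+\delta_i)$ laws. Hence
\[
\int\Big(\frac{dP_\vt}{dP}\Big)^2dP
=\prod_i\int_{\mathbb R}
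\frac{e^{x^2/2-x^2/(1+\delta_i)}}{\sqrt{2\pi}\,(1+\delta_i)}\,dx
=\prod_i(1-\delta_i^2)^{-1/2}\le e^{2L^5K^2},
\]
where we used $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. By the Cauchy--Schwarz
inequality, every event $E$ satisfies
\begin{equation}\label{eq:CS}
P_\vt(E)\le e^{L^5K^2}\sqrt{P(E)}.
\end{equation}

We now combine the three steps. Since $|S_0-M_\vt|\le\Delta$, Step~1 gives for
every $\varepsilon>0$
\[
H_D(q-\varepsilon)-P_\vt(\Delta>\varepsilon)\le F_\vt(q)
\le H_D(q+\varepsilon)+P_\vt(\Delta>\varepsilon).
\]
By \eqref{eq:dens} and \eqref{eq:CS}, for all $q$ and all $\vt\in\mathcal N$,
\begin{equation}\label{eq:final}
|F_\vt(q)-H_D(q)|\le\varepsilon\big(1+\sqrt{2\log D}\big)
+e^{L^5K^2}\sqrt{P(\Delta>\varepsilon)}.
\end{equation}
Take $\varepsilon=D^{-1/3}$. The first term tends to zero, and so does the
second by \eqref{eq:Delta}. This proves \eqref{eq:goal}. \qed

\begin{remark}
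CLL estimate $\beta$ by ordinary least squares. The proof covers this choice
too: then $\Pi=QQ^t$ does not depend on $\vt$, and $\hat\beta$ is itself
centred normal with a covariance matrix of norm $O(1/D)$.
\end{remark}

\subsection{Proof of Corollaries \ref{cor:all} and \ref{cor:sub}}

Corollary~\ref{cor:all} is the case $J=[D]$ of Corollary~\ref{cor:sub}, so we
prove the latter. Keep $\varepsilon=D^{-1/3}$, and define $\Delta$ with any
fixed $K$. Inequality \eqref{eq:final} holds, with the same right-hand side,
for the maximum over any fixed non-empty $J$ and with $H_{|J|}$ in place of
$H_D$. Consequently
\begin{equation}\label{eq:allJ}
\max_J\,\sup_q\Big|P^*\Big(\max_{d\in J}|S^*_{Bd}|\le q\Big)
-H_{|J|}(q)\Big|=o_P(1).
\end{equation}
Now let $J=J(y)$, fix $0<\eta<\min(\alpha,1-\alpha)$, and put
\[
c_\pm=H_{|J|}^{-1}(1-\alpha\pm\eta),\qquad M=\max_{d\in J}|\xi_d(\theta)| .
\]
By \eqref{eq:allJ} and \eqref{eq:Delta}, with probability tending to one we
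have $c_-\le c_J\le c_+$ and $\Delta\le\varepsilon$. On this event,
\[
M\le c_--\varepsilon\ \Longrightarrow\
\mu_d\in\mathcal I_d^J\text{ for all }d\in J\ \Longrightarrow\
M\le c_++\varepsilon .
\]
The vector of the $\xi_d(\theta)$ and $y$ are jointly normal. They are
independent, because different clusters are independent and
$\mathrm{Cov}(y_d,\,o_d^ty_d-m_d^tu_d)=V_do_d-Z_dG_dm_d=0$. Given $y$, the
variable $M$ thus has distribution function $H_{|J|}$, whose density obeys the
bound in \eqref{eq:dens}. The coverage probability therefore lies between
$1-\alpha-\eta-o(1)$ and $1-\alpha+\eta+o(1)$. Letting $\eta\downarrow0$
completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Beran(1997)]{Beran}
Beran, R. (1997). Diagnosing bootstrap success.
\emph{Annals of the Institute of Statistical Mathematics}, 49, 1--24.

\bibitem[Chatterjee et~al.(2008)]{CLL}
Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap
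approximation to the distribution of EBLUP and related prediction intervals in
linear mixed models. \emph{Annals of Statistics}, 36, 1221--1245.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Annals of Statistics}, 41, 2786--2819.

\bibitem[Chernozhukov et~al.(2014)]{CCK14}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and
honest, adaptive confidence bands. \emph{Annals of Statistics}, 42, 1787--1818.

\bibitem[Genest and R\'emillard(2008)]{GR}
Genest, C. and R\'emillard, B. (2008). Validity of the parametric bootstrap for
goodness-of-fit testing in semiparametric models. \emph{Annales de l'Institut
Henri Poincar\'e, Probabilit\'es et Statistiques}, 44, 1096--1127.

\bibitem[Reluga et~al.(2023a)]{RLSg}
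Reluga, K., Lombard\'ia, M.~J. and Sperlich, S. (2023a). Simultaneous inference
for empirical best predictors with a poverty study in small areas.
\emph{Journal of the American Statistical Association}, 118, 583--595.
arXiv:1912.11028.

\bibitem[Reluga et~al.(2023b)]{RLS}
Reluga, K., Lombard\'ia, M.~J. and Sperlich, S. (2023b). Simultaneous inference
for linear mixed model parameters with an application to small area estimation.
\emph{International Statistical Review}, 91, 193--217. arXiv:1903.02774.

\bibitem[Reluga and Sperlich(2022)]{RS}
Reluga, K. and Sperlich, S. (2022). Simple bootstrap for linear mixed effects
under model misspecification. arXiv:2207.12455.

\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of
multivariate normal distributions. \emph{Journal of the American Statistical
Association}, 62, 626--633.

\bibitem[van~der Vaart(1998)]{vdV}
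van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wang et~al.(2026)]{WHTW}
Wang, Z., Hui, F.~K.~C., Tanaka, E. and Welsh, A.~H. (2026). Simultaneous
prediction for latent variables in factor analytic models. arXiv:2611.36769.

\end{thebibliography}
\end{document}
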